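\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\begin{document}

\title{The Memory--Error Tradeoff of Bayesian Learning\\ in Feedforward Networks with Noisy Broadcasts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A long line of nodes tests two hypotheses. Each node combines a private measurement with the most recent broadcasts of its predecessors, makes the Bayesian decision, and broadcasts it over a noisy channel. We determine the error probability of the $k$th node, up to constant factors, as a function of $k$, the memory sizes, the channels, and the signal distribution. Suppose, for example, that each node hears the last $m$ decisions through a binary symmetric channel and that the private beliefs have tails of order $\alpha$. Then the error probability is of order $[m\min\{m,\log(2k/m)\}]^{-1/(2\alpha)}$, uniformly in $k>m\geq1$. Bounded memory therefore leaves an error floor of order $m^{-1/\alpha}$, which is reached only after exponentially many nodes. Memory of size $k^\sigma$, $0<\sigma<1$, gives the rate $(k^\sigma\log k)^{-1/(2\alpha)}$. This settles, with matching bounds, the partial-memory case left open by Zhang, Chong, Pezeshki, and Moran. The general law also covers Gaussian signals, asymmetric flipping, flipping combined with erasure, and channels that become uninformative.
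\end{abstract}

\section{Introduction}

We study a sequence of nodes that must choose between hypotheses $H_0$ and $H_1$. Node $k$ has a \emph{private signal} $X_k$ and hears corrupted versions of the last $m_k$ decisions, where $m_k$ is its \emph{memory size}. It selects the hypothesis that is more probable given these data. This is the \emph{myopic} strategy. How small is the resulting error probability $\PP_e^k$? How much memory, and how many nodes, does a given accuracy require?

In a sensor network, this is a question of provisioning. Sensors report one-bit verdicts over a shared noisy medium, and each sensor can listen only for a limited time before its own turn. The designer needs to know how far additional sensors can make up for a short listening period.

In social learning, the myopic strategy is the equilibrium behavior of self-interested agents. Think of a website that displays only the latest $m$ verdicts on a product, some of them entered incorrectly. A mistaken consensus can be corrected only through the occasional buyer whose evidence is strong enough to contradict it. Her verdict looks like a recording error, and it soon disappears from the page. Our results measure the combined cost of these two effects.

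\subsection{Related Work}

With perfect links, Cover~\cite{Cover} showed that one bit of memory suffices for learning if the private likelihood ratios are unbounded. For myopic agents, the possibility of a wrong herd was discovered in~\cite{Banerjee,BHW}. Learning under unbounded likelihood ratios was proved by Smith and S{\o}rensen~\cite{SS} for full memory, using martingales, and by Acemoglu \emph{et al.}~\cite{ADLO} for general networks. The latter proof uses the \emph{improvement principle}: an agent can copy a predecessor and then do better (see also~\cite{BF}). Rates have been studied mainly for memory one~\cite{TTW,LADO} and for full memory~\cite{HMT}. Rosenberg and Vieille~\cite{RV} obtain the same criterion for efficient learning at these two extremes. Finite windows with bounded likelihood ratios are treated in~\cite{DOT,Comment}. The impossibility result in~\cite{Comment} uses the nesting of successive windows, as does our lower bound.

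Noise in a complete public record was studied by Vives~\cite{Vives} in a Gaussian model and by Le \emph{et al.}~\cite{LSB} for binary signals. Our model is that of Zhang, Chong, Pezeshki, and Moran~\cite{ZCPM}. For random flipping they proved that bounded memory rules out learning, and that myopic nodes with full memory learn when the flipping probabilities stay away from $1/2$. They also gave lower bounds on the error probability under full memory. They left open the case of growing but incomplete memory.

Zhao~\cite{Zhao} recently characterized when learning occurs if each agent receives her own garbling of the past. His method, corrected imitation, estimates a weighted fraction of earlier decisions and then applies the improvement principle. Our concern is the size of the error. A fraction can be estimated from $m$ noisy bits only to within about $m^{-1/2}$, whereas the progress made during one window can be exponentially small. Moreover, once broadcasts are forgotten, the public belief is not a martingale and obeys no scalar recursion. We know of no earlier matching bounds for noisy partial memory.

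\subsection{Contributions}

Let $F(x)$ be the probability that a private signal overturns odds of $x$ to $1$ on the true hypothesis, and let $\Phi$ be the inverse of $F$. For memory size $m$ and flipping probability $q$ bounded away from $0$, put $M=(1-2q)^2m$. Under a mild condition on $F$, we prove that
\begin{equation}\label{eq:intro}
\PP_e^k=\Theta\left(\Phi\Big(\frac1{\sqrt{M\min\{M,\log(2k/m)\}}}\Big)\right),
\end{equation}
uniformly in $k>m$, $m$, and $q$. Theorem~\ref{thm:main} gives the general form, with memory sizes and channels that vary along the network.

The formula has a simple heuristic reading. Fix $q$. A wrong consensus at odds $x$ is contradicted by a fraction $F(x)$ of the nodes. Overturning it takes an excess of about $1/F(x)$ contrary broadcasts \emph{within one window}. Such an excess has probability about $\exp(-1/(mF(x)^2))$. The network has $k/m$ attempts, and the excess cannot be larger than $m$.

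The proofs never compute the beliefs of the nodes.
\begin{itemize}
\item[1)] For the lower bound, we construct a process that lies below the public odds in conditional mean. We show that forgetting averages out almost all of the evidence collected during each window.
\item[2)] For the upper bound, we introduce observers who know less than the nodes and do not forget. A change of consensus almost always alerts an observer first. This lets us charge each harmful change to a larger number of beneficial ones, with an exponentially small remainder.
\end{itemize}

\section{Preliminaries}

Let $\theta\in\{0,1\}$ index the true hypothesis, with priors $\pi_0,\pi_1>0$. We write $\PP_\theta$ and $\EE_\theta$ for conditional probability and expectation, and $\EE[V;A]$ for $\EE[V\mathbf 1_A]$. Logarithms are natural. Our definitions and assumptions are as follows.

\begin{enumerate}
\item Given $\theta$, the signals $X_k$ are independent and identically distributed. Their two laws are mutually absolutely continuous. The likelihood ratio of $X_k$, of $H_1$ to $H_0$, is $\Lambda_k$, and $\Lambda$ denotes a generic copy.

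\item For $0<x\leq1$, let
\[
F_1(x)=\PP_1(\Lambda>1/x),\qquad F_0(x)=\PP_0(\Lambda<x),\qquad F=\min\{F_0,F_1\}.
\]
We assume that $F>0$ (unbounded likelihood ratios) and that, for some $\lambda\in(0,1)$,
\begin{equation}\label{eq:tail}
F(\lambda x)\leq F(x)/2\qquad(0<x\leq1).
\end{equation}
This holds for Gaussian signals and for \emph{tails of order $\alpha>0$}, meaning $F(x)=\Theta(x^\alpha)$. The polynomial tail densities of~\cite{ZCPM} have $\alpha=1+\max\{\beta,\bar\beta\}$ in the notation of that paper.

\item For $u>0$, let $\Phi(u)=\sup\{x\in(0,1]:F(x)\leq u\}$. Since $F$ is left-continuous and $F(0+)=0$, we have $\Phi(u)>0$ and $F(\Phi(u))\leq u$. By~\eqref{eq:tail}, $\Phi(u/2)\geq\lambda\Phi(u)$. Hence, with $\rho=\log_2(1/\lambda)$,
\begin{equation}\label{eq:scale}
\Phi(tu)\leq\lambda^{-1}t^\rho\,\Phi(u)\qquad(t\geq1).
\end{equation}

\item The decision $d_k\in\{0,1\}$ passes once through a channel with finitely many outputs and independent noise. All listeners hear the same output $Y_k$. Any such channel can be written as $\PP(Y_k=y\mid d_k)=p_{k,d_k}(y)$, where
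\[
p_{k,a}(y)=\nu_k(y)\big(1+(2a-1)\psi_k(y)\big),
\]
$\nu_k$ is a positive mass function, and $\sum_y\nu_k\psi_k=0$. Note that $p_{k,a}$ is the output law when $d_k=1$ has probability $a$. We assume that $|\psi_k|\leq1-\epsilon$ for a fixed $\epsilon>0$, so that no output is conclusive. The \emph{weight} of node $k$ is
\[
w_k=\sum_y\nu_k(y)\psi_k(y)^2\leq1.
\]
The weight of a set of nodes is the sum of their weights. Flipping with probability $q_k\in[\epsilon/2,1/2]$ gives $w_k=(1-2q_k)^2$. Adding erasure with probability $e_k$ multiplies this by $1-e_k$.

\item Node $k$ sees the \emph{window} $W_k=(Y_{k-m_k},\ldots,Y_{k-1})$, where $0\leq m_k<k$. We assume $m_{k+1}\leq m_k+1$, so that a forgotten broadcast does not reappear. The effective memory size and the effective number of predecessors are
\[
M_k=\sum_{j=k-m_k}^{k-1}w_j,\qquad N_k=\sum_{j=1}^{k-1}w_j.
\]

\item The \emph{public odds} are $L_k=\PP(\theta=1\mid W_k)/\PP(\theta=0\mid W_k)$. Node $k$ decides $1$ if $L_k\Lambda_k>1$ and $0$ if $L_k\Lambda_k<1$. Ties are broken by any function of $(X_k,W_k)$. Thus
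\begin{equation}\label{eq:Pe}
\PP_e^k=\PP(d_k\neq\theta)=\pi_0\,\EE_0\min\{1,L_k\Lambda_k\}.
\end{equation}

\item We write $R(M,T)=\sqrt{M\min\{M,\log T\}}$. Unless stated otherwise, positive constants $c,C,\ldots$ depend only on the priors, the signal laws, and $\epsilon$.
\end{enumerate}

The assumptions are symmetric in the two hypotheses, so each statement below has a mirror image.

We use two standard inequalities. The first is Freedman's~\cite{Freedman}. If a martingale $(\Sigma_i)$ starts at $0$, has increments at most $b$ in absolute value, and has conditional variances summing to at most $v$, then
\begin{equation}\label{eq:freedman}
\PP\big(\max_i\Sigma_i\geq t\big)\leq\exp\big(-t^2/(2v+2bt)\big).
\end{equation}
The second follows from data processing for the relative entropy $\mathrm{KL}$:
\begin{equation}\label{eq:com}
P'(A)\geq\tfrac12\quad\Longrightarrow\quad P(A)\geq\tfrac14e^{-2\,\mathrm{KL}(P'\|P)}.
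\end{equation}

\begin{lemma}\label{lem:channel}
Fix a node and drop its index. Let $a,a'\in[0,1]$.
\begin{itemize}
\item[(a)] $\epsilon\nu\leq p_a\leq2\nu$ and $|\log(p_a/p_{a'})|\leq2|a-a'||\psi|/\epsilon$.
\item[(b)] Under $p_a$, $\psi$ has mean $(2a-1)w$ and second moment at most $2w$.
\item[(c)] $\mathrm{KL}(p_a\|p_{a'})\leq4(a-a')^2w/\epsilon$. This remains true for $1<a\leq1+\epsilon/2$, where $p_a$ is still a mass function.
\item[(d)] $\sum_y\sqrt{p_ap_{a'}}\leq1-(a-a')^2w/4$.
\item[(e)] If $a\geq a'$ and $0\leq h\leq\epsilon/2$, then $\sum_yp_{a+h}\,p_{a'}/p_a\leq1-2h(a-a')w$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
We have $p_a-p_{a'}=2(a-a')\nu\psi$. Parts (a) and (b) follow directly. For (c), bound the relative entropy by $\sum(p_a-p_{a'})^2/p_{a'}$. For (d), one minus the sum equals $\frac12\sum(p_a-p_{a'})^2/(\sqrt{p_a}+\sqrt{p_{a'}})^2$, and each denominator is at most $8\nu$. The sum in (e) equals $1-4h(a-a')\sum\nu^2\psi^2/p_a$.
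\end{IEEEproof}

\section{Lower Bound}

In this section we show that a wrong consensus survives for a long time.

\begin{Theorem}\label{thm:lower}
Let $M=2+\max_{j\leq k}M_j$ and $T=2+2N_k/M$. Then $\PP_e^k\geq c\,\Phi(1/R(M,T))$.
\end{Theorem}

Write $\mu=\min\{M,\log T\}\geq\log2$ and $\varphi=c_0/R(M,T)$, where the small constant $c_0$ is chosen at the end of the section. Let $x=\Phi(\varphi)$. By symmetry we may assume $F_1(x)\leq\varphi$. Set
\[
\Gamma=\tfrac12x\min\{\pi_0,\pi_1\},\qquad\gamma=\epsilon\Gamma/8.
\]
Call node $j$ \emph{low} if $L_j\leq\Gamma$, and \emph{high} otherwise. A low node decides $1$ only if $\Lambda_j\geq1/\Gamma$. Its conditional probability of doing so is therefore at most $\varphi$ under either hypothesis.

Divide the nodes $1,\ldots,k-1$ into consecutive \emph{rounds}, closing a round as soon as its weight exceeds $M-1$. There are at most $T$ complete rounds, followed by one incomplete and possibly empty round. Each round has weight at most $M$. A complete round without its last node has weight greater than $M-2$, so it contains the window of that last node. Consequently, the windows of the last node and of its successor depend only on the broadcasts of the round.

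\subsection{Minorants of the Public Odds}

Let $\mathcal F_j$ be generated by $Y_1,\ldots,Y_{j-1}$ and a supply of auxiliary coins that are independent of the network. A \emph{minorant at $j$} is an $\mathcal F_j$-measurable variable $U$ such that
\[
0\leq U\leq4\gamma,\qquad\EE_0[U\mid W_j]\leq L_j.
\]
A minorant may depend on broadcasts that the network has forgotten. Let $L_j^+$ be the odds of $H_1$ given $(W_j,Y_j)$.

\begin{lemma}\label{lem:prop}
If $U_j$ is a minorant at $j$, then
\begin{equation}\label{eq:U}
U_{j+1}=\begin{cases}\min\{4\gamma,\ U_jL_j^+/L_j\}&\text{if $j$ is low},\\4\gamma&\text{if $j$ is high}\end{cases}
\end{equation}
is a minorant at $j+1$.
\end{lemma}
\begin{IEEEproof}
Under $\PP_0$, $Y_j$ is independent of $\mathcal F_j$ given $W_j$. Hence $\EE_0[U_j\mid W_j,Y_j]\leq L_j$, and so $\EE_0[U_{j+1}\mid W_j,Y_j]\leq L_j^+$ when $j$ is low. The same holds when $j$ is high, because Lemma~\ref{lem:channel}(a) then gives $L_j^+\geq\epsilon L_j/2\geq4\gamma$. Finally, $W_{j+1}$ is a function of $(W_j,Y_j)$, so $\EE_0[L_j^+\mid W_{j+1}]=L_{j+1}$.
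\end{IEEEproof}

Fix a round, consisting of nodes $s,\ldots,s'-1$. Let $\bar\PP$ be the law that agrees with $\PP_0$ on $\mathcal F_s$ and makes the broadcasts of the round independent, of each other and of $\mathcal F_s$, with laws $p_{j,0}$. This is what would be heard if every node in the round decided $0$. Under $\bar\PP$, $L_j$ denotes the same function of $W_j$ as before. For $s\leq j\leq s'$, define
\[
Z_j=\prod_{\substack{s\leq i<j\\ i\text{ low}}}\frac{\PP_1(Y_i\mid W_i)}{\PP_0(Y_i\mid W_i)},\qquad
\bar Z_j=\prod_{\substack{s\leq i<j\\ i\text{ low}}}\frac{\PP_0(Y_i\mid W_i)}{p_{i,0}(Y_i)}.
\]
The factors of $Z_j$ are the ratios $L_i^+/L_i$, and $(Z_j)$ is a $\PP_0$-martingale starting at $1$. Where all nodes of the round before $j$ are low, $\bar Z_j$ is the density of $\PP_0$ with respect to $\bar\PP$ on $\mathcal F_j$. Let $G$ be the event that $|\log Z_j|\leq1/3$ and $|\log\bar Z_j|\leq1/3$ for all $s\leq j\leq s'$. We will use $e^{2/3}<2$.

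\begin{lemma}\label{lem:good}
Given $K>0$, the following holds for all sufficiently small $c_0$. Under each of the laws $\PP_0$, $\bar\PP$, and $Z_{s'}\,d\PP_0$, the conditional probability of $G^c$ given $\mathcal F_s$ is at most $\zeta=4e^{-K\mu}$.
\end{lemma}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

Run~\eqref{eq:U} through the round, starting from a minorant $U_s$. Then $U_j$ equals either $U_sZ_j$ or $4\gamma Z_j/Z_i$ for some $i\leq j$. It has the second form once a high node has occurred. Therefore, on $G$,
\begin{equation}\label{eq:path}
U_j\geq\min\{2\gamma,U_sZ_j\},\qquad\text{and}\qquad U_j\geq2\gamma\ \text{ if one of $s,\ldots,j-1$ is high}.
\end{equation}

\subsection{Averaging by Forgetting}

A \emph{reserve at $s$} is a pair $(S,V)$, with $S\in\mathcal F_s$, such that
\[
V=\gamma\text{ on }S,\qquad0\leq V\leq\gamma/4\text{ on }S^c,\qquad V+\gamma\mathbf 1_S\text{ is a minorant at }s.
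\]
Its \emph{value} is $\EE_0V$. The set $S$ will consist of histories that recently met a high node. They carry a minorant of $2\gamma$ but are credited with only $\gamma$. This margin protects their credit during the next round.

\begin{lemma}\label{lem:round}
Suppose that the round is complete and that there is a reserve at $s$ of value $v\leq\gamma/64$. Then there is a reserve at $s'$ of value at least
\[
v+\gamma\big(e^{-8M/\epsilon}/64-\zeta\big).
\]
\end{lemma}
\begin{IEEEproof}
Start~\eqref{eq:U} from $U_s=V+\gamma\mathbf 1_S$. Let $\mathbf Y$ be the vector of broadcasts of the round, and let $H$ be the event that the round contains a high node. Put
\[
S'=G\cap H,\qquad D=G\setminus H,\qquad D_{\mathbf y}=D\cap\{\mathbf Y=\mathbf y\}.
\]
Let $\tilde V=\gamma$ on $S$ and $\tilde V=VZ_{s'}$ on $S^c$. Then $\EE_0\tilde V=v$, and $\EE_0[\tilde V;G^c]\leq v\zeta$ by Lemma~\ref{lem:good}. By~\eqref{eq:path}, $U_{s'}\geq2\gamma$ on $S'$ and $U_{s'}\geq\tilde V$ on $D$. Define
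\[
V'=\begin{cases}\gamma&\text{on }S',\\ \min\{\gamma/4,\ \EE_0[\tilde V\mid D_{\mathbf y}]\}&\text{on }D_{\mathbf y},\\ 0&\text{on }G^c.\end{cases}
\]
Then $\EE_0[V'+\gamma\mathbf 1_{S'}\mid\mathbf Y]\leq\EE_0[U_{s'}\mid\mathbf Y]$. Since $W_{s'}$ is a function of $\mathbf Y$, the pair $(S',V')$ is a reserve at $s'$. This is the step that uses forgetting.

We have $\tilde V=\gamma$ on $S'\cap S$ and $\tilde V\leq\gamma/2$ on $S'\setminus S$. Hence
\begin{equation}\label{eq:balance}
\EE_0V'\geq v-v\zeta+\frac\gamma2\PP_0(S'\setminus S)-J,\qquad J=\sum_{\mathbf y}\big(\EE_0[\tilde V-\gamma/4;D_{\mathbf y}]\big)_+.
\end{equation}
We compare both the gain and the truncation loss $J$ with $\bar p=\bar\PP(H\setminus S)$.

For the gain, decompose $H$ according to the first high node $j$. On that event the density of $\PP_0$ with respect to $\bar\PP$ on $\mathcal F_j$ is $\bar Z_j$, which is at least $1/2$ on $G$. Thus $\PP_0(H\setminus S)\geq(\bar p-\zeta)/2$, and
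\begin{equation}\label{eq:gain}
\PP_0(S'\setminus S)\geq\bar p/2-3\zeta/2.
\end{equation}

For the loss, note that on $D$ the density is $\bar Z_{s'}\geq1/2$, and $\tilde V\bar Z_{s'}\leq2V$. Under $\bar\PP$, the vector $\mathbf Y$ is independent of $(S,V)$. Therefore
\[
\EE_0[\tilde V-\gamma/4;D_{\mathbf y}]\leq\bar\PP(\mathbf y)\Big(2v-\frac\gamma8\bar\PP(D\mid\mathbf y)\Big).
\]
The right side is positive only if $\bar\PP(D\mid\mathbf y)<1/4$. Since $\bar\PP(S\mid\mathbf y)=\PP_0(S)\leq v/\gamma\leq1/64$, this forces $\bar\PP(D^c\setminus S\mid\mathbf y)\geq1/2$. Summing over such $\mathbf y$, and using $D^c=H\cup G^c$, gives
\begin{equation}\label{eq:loss}
J\leq4v\,\bar\PP(D^c\setminus S)\leq\frac\gamma{16}(\bar p+\zeta).
\end{equation}
Together, \eqref{eq:balance}--\eqref{eq:loss} yield $\EE_0V'\geq v+\gamma\bar p/8-\gamma\zeta$.

It remains to bound $\bar p$ from below. Let $j=s'-1$. We have $\PP_1(L_j\leq\Gamma)\leq\Gamma\pi_0/\pi_1\leq1/2$. The window $W_j$ lies inside the round. By the chain rule and Lemma~\ref{lem:channel}(c), its law under $\PP_1$ has relative entropy at most $4M/\epsilon$ with respect to its law under $\bar\PP$. So~\eqref{eq:com} gives $\bar\PP(L_j>\Gamma)\geq e^{-8M/\epsilon}/4$. This event is independent of $S$ under $\bar\PP$, whence $\bar p\geq e^{-8M/\epsilon}/8$.
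\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Choose $K$ so large that $4e^{-KM}\leq e^{-8M/\epsilon}/64$ for all $M\geq2$ and $4T^{1-K}\leq1/128$ for all $T\geq2$. Then fix $c_0\leq1$ by Lemma~\ref{lem:good}.

Since $L_1=\pi_1/\pi_0\geq2\gamma$, a coin event $S$ of probability $1/64$, with $V=\gamma\mathbf 1_S$, is a reserve at $1$ of value $\gamma/64$. Apply Lemma~\ref{lem:round} to the complete rounds in turn. Whenever the value exceeds $\gamma/64$, reduce it to $\gamma/64$ by replacing $(S,V)$ with $(S\cap E,V\mathbf 1_E)$ for a fresh coin event $E$.

If $\mu=M$, the value remains $\gamma/64$. If $\mu=\log T$, the total loss is at most $T\gamma\zeta\leq\gamma/128$. In both cases the incomplete round begins with a reserve of value at least $\gamma/128$.

Run~\eqref{eq:U} through this last round. By~\eqref{eq:path}, $U_k\geq V/2$ on $G$. Since $U_k\leq1$ is a minorant,
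\[
\EE_0\min\{1,L_k\}\geq\EE_0U_k\geq\tfrac12(1-\zeta)\EE_0V\geq\gamma/512.
\]
By~\eqref{eq:Pe} and independence, $\PP_e^k\geq\pi_0\,\EE_0\min\{1,\Lambda\}\,\EE_0\min\{1,L_k\}\geq cx$. Finally, \eqref{eq:scale} removes the factor $c_0$ from the argument of $\Phi$.
\end{IEEEproof}

\section{Upper Bound}

We now show that the network leaves a wrong consensus as quickly as Theorem~\ref{thm:lower} allows.

\subsection{A Less Informed Observer}

An event is \emph{visible} to node $j$ if it is determined by $W_j$. For $0<x\leq8$ put $f(x)=\frac12F(x/128)$, and let $\kappa=f(1/8)$. The function $f$ is non-decreasing, and $f(\lambda x)\leq f(x)/2$. The following is a conditional form of the improvement principle of~\cite{ADLO,BF}.

\begin{lemma}\label{lem:observer}
Let $A$ be an event of positive probability that is visible to node $j$. Let $\ell$ be the odds of $H_1$ given $A$, and let $a_\theta=\PP_\theta(d_j=1\mid A)$. Then $a_0\leq\ell$. If $\ell\leq8$, then $a_1-a_0\geq f(\ell)$.
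\end{lemma}
\begin{IEEEproof}
Node $j$ minimizes its error probability on $A$, which is proportional to $a_0+\ell(1-a_1)$. Comparison with the constant decision $0$ gives $a_0\leq\ell a_1\leq\ell$. For $\ell\leq1$, comparison with the rule that decides $1$ when $\Lambda_j>2/\ell$ gives
\[
\ell a_1-a_0\geq\ell\,\PP_1(\Lambda>2/\ell)-\PP_0(\Lambda>2/\ell)\geq\tfrac\ell2F_1(\ell/2).
\]
Hence $a_1-a_0\geq a_1-a_0/\ell\geq\frac12F(\ell/2)\geq f(\ell)$. For $1\leq\ell\leq8$, the mirror image gives $a_1-a_0\geq\frac12F(1/(2\ell))\geq\frac12F(1/16)\geq f(\ell)$.
\end{IEEEproof}

A \emph{block} is a set of consecutive nodes, each of which sees all earlier broadcasts of the set. Fix a block of weight $I$, renumber its nodes $1,\ldots,n$, and let $A$ be an event of positive probability visible to all of them. An observer knows $A$ and listens to the block. Let $\ell_i$ be her odds of $H_1$ after $i$ broadcasts.

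Given her information and $\theta$, the $i$th broadcast has law $p_{i,a_{\theta,i}}$, where $a_{0,i}$ and $a_{1,i}$ satisfy Lemma~\ref{lem:observer} with $\ell=\ell_{i-1}$. She raises an \emph{alarm against $H_0$} if $\ell_i\geq8$ for some $0\leq i\leq n$. Decomposing by the first such $i$ gives
\begin{equation}\label{eq:alarm}
\PP(A,\text{alarm},\theta=0)\leq\tfrac18\PP(A,\text{alarm},\theta=1).
\end{equation}
The \emph{score} of the block is $\sum_i\psi_i(Y_i)$. It is a weighted vote, in the spirit of the estimator in~\cite{Zhao}. We first show that the vote rarely goes wrong without an alarm.

\begin{lemma}\label{lem:silent}
$\PP_0(\text{no alarm, score}\geq0\mid A)\leq5e^{-\kappa^2I/128}$.
\end{lemma}
\begin{IEEEproof}
We may assume $\ell_0<8$. Let $O_i$ be the weight of the nodes $j\leq i$ with $1/8<\ell_{j-1}<8$. Under $\PP_0(\cdot\mid A)$, the process $1+\sqrt{\ell_i}$ is a supermartingale. At a node $j$ counted by $O_n$, Lemmas~\ref{lem:channel}(d) and~\ref{lem:observer} show that its conditional mean contracts by a factor of at most $1-\kappa^2w_j/16$, because $\sqrt\ell/(1+\sqrt\ell)\geq1/4$ for $\ell>1/8$. Thus $(1+\sqrt{\ell_i})e^{\kappa^2O_i/16}$ is a supermartingale starting below $4$, and
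\[
\PP_0(O_n\geq I/8\mid A)\leq4e^{-\kappa^2I/128}.
\]
If there is no alarm and $O_n<I/8$, then $\sum_iw_ia_{0,i}\leq I/4$, since $a_{0,i}\leq1/8$ at the nodes not counted. By Lemma~\ref{lem:channel}(b), the conditional means of the terms of the score then sum to at most $-I/2$. Inequality~\eqref{eq:freedman}, with $t=I/2$, $v=2I$, and $b=2$, bounds the probability that this happens together with a non-negative score by $e^{-I/24}$.
\end{IEEEproof}

Next we bound the chance of a correct alarm from below.

\begin{lemma}\label{lem:escape}
There is a constant $C_1\geq1$ such that, if $0<y\leq\min\{1,\ell_0\}$ and $If(y/2)\geq C_1$, then
\[
\PP_1(\text{alarm}\mid A)\geq\frac14\exp\Big(-\frac{C_1}{If(y/2)^2}\Big).
\]
\end{lemma}
\begin{IEEEproof}
Let $C_0=3+\log(1/\lambda)$, $C_1=8C_0^2/\epsilon$, $x_0=y/2$, and $h=C_0/(If(x_0))$. Then $h\leq\epsilon/2$. Define a deterministic barrier by
\[
x_i=x_{i-1}\exp\big(2hw_if(x_{i-1})\big)\qquad\text{as long as }x_{i-1}<8.
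\]
For $r=0,1,\ldots$, consider the steps with $\lambda^{-r}x_0\leq x_{i-1}<\lambda^{-r-1}x_0$. They satisfy $1\geq f(x_{i-1})\geq2^rf(x_0)$. All but the last of them have total weight at most $\log(1/\lambda)/(2h2^rf(x_0))$. The last has weight at most $1\leq1/(h2^rf(x_0))$. Summing over $r$ gives a total weight less than $C_0/(hf(x_0))=I$. So the barrier reaches $8$ within the block.

Let $P'$ be the law under which the $i$th broadcast has conditional law $p_{i,a_{1,i}+h}$, with $\ell_i$ and $a_{\theta,i}$ the same functions of the broadcasts as before. When $x_{i-1}<\ell_{i-1}<8$, Lemmas~\ref{lem:channel}(e) and~\ref{lem:observer} bound the conditional mean of $\ell_{i-1}/\ell_i$ under $P'$ by
\[
1-2hw_if(\ell_{i-1})\leq x_{i-1}/x_i.
\]
Hence $x_i/\ell_i$, stopped when $\ell_i\geq8$ or $\ell_i\leq x_i$, is a non-negative supermartingale. It starts at or below $1/2$, so it stops with $\ell_i\leq x_i$ with probability at most $1/2$. It must stop by the time the barrier reaches $8$. Therefore $P'(\text{alarm})\geq1/2$.

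By the chain rule and Lemma~\ref{lem:channel}(c), $\mathrm{KL}(P'\|\PP_1(\cdot\mid A))\leq4h^2I/\epsilon$ on the broadcasts of the block. Now apply~\eqref{eq:com}.
\end{IEEEproof}

\begin{lemma}\label{lem:one}
The best decision based on the broadcasts of a block of weight $I$ has error probability at most $C\,\Phi(1/\sqrt I)$.
\end{lemma}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\subsection{Progress Across Windows}

\begin{Theorem}\label{thm:upper}
Let $M\geq1$, let $T\geq4$ be an integer, and let $N_k\geq2MT$. Suppose that $M_j>6M$ for every $j\leq k$ with $N_j\geq N_k-2MT$. Then $\PP_e^k\leq C\,\Phi(1/R(M,T))$.
\end{Theorem}
\begin{IEEEproof}
Write $R=R(M,T)$, $\mu=\min\{M,\log T\}$, and $\eta=5e^{-\kappa^2M/128}$. Working backward from node $k-1$, form $T$ consecutive groups with weights in $[M,2M]$, and number them $1,\ldots,T$ in time order. Each of their nodes sees the earlier part of its own group and the two preceding groups, if any. In particular, the groups are blocks. Node $k$ sees the last three.

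Let $s_t=1$ if block $t$ has positive score, and $s_t=0$ otherwise. For every event $E$,
\begin{equation}\label{eq:vote}
\PP(E,s_t\neq\theta)\leq4\max_{j\in\text{block }t}\PP(E,d_j\neq\theta)+\eta.
\end{equation}
Indeed, let $I$ be the weight of the block. Markov's inequality covers the case where the wrong decisions have weight at least $I/4$. Otherwise, $s_t\neq\theta$ requires the score to deviate from $\sum_jw_j(2d_j-1)$ by at least $I/2$ in the wrong direction. By~\eqref{eq:freedman}, this has probability at most $e^{-I/24}\leq\eta$ under each hypothesis.

For each $t<T$, let a new observer learn $s_t$ and listen to block $t+1$. Let $B_t$ be the event that she raises an alarm against $H_{s_t}$. Define
\[
u_t=\PP(s_t\neq\theta),\qquad v_t=\PP(s_t\neq\theta,\ s_{t+1}=\theta),\qquad r_t=\PP(s_t\neq\theta,\ B_t).
\]
By~\eqref{eq:alarm}, $\PP(s_t=\theta,B_t)\leq r_t/8$. Lemma~\ref{lem:silent} then bounds the probability of a change from a right vote to a wrong one, giving
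\begin{equation}\label{eq:flow1}
u_{t+1}\leq u_t-v_t+r_t/8+\eta.
\end{equation}

Now let $t\leq T-2$. Every node $j$ in block $t+2$ sees $s_t$ and $B_t$, and could decide $1-s_t$ on $B_t$. So $\PP(B_t,d_j\neq\theta)\leq r_t/8$. By~\eqref{eq:vote}, $\PP(B_t,s_{t+2}\neq\theta)\leq r_t/2+\eta$. If $s_t$ is wrong and $s_{t+2}$ is right, then one of the two intervening transitions is a correction. Therefore
\begin{equation}\label{eq:flow2}
v_t+v_{t+1}\geq r_t/2-\eta.
\end{equation}
Set $z_t=u_t-v_t/2$, which lies in $[u_t/2,u_t]$. Combining~\eqref{eq:flow1} and~\eqref{eq:flow2} gives
\begin{equation}\label{eq:z}
z_{t+1}\leq z_t-r_t/8+2\eta.
\end{equation}

Choose a constant $K\geq C_1$ with $C_1/K^2\leq\kappa^2/256$, and let $x=1024\,\Phi(2K/R)$. By~\eqref{eq:scale}, $x\leq C\,\Phi(1/R)$, so we may assume $x\leq1$. Then $f(x/4)>K/R$. Since $R\leq M$, we also have $Mf(x/4)\geq C_1$.

Suppose that $z_t\geq x$. One of the two types of error of $s_t$ has probability at least $u_t/2$. Given the corresponding value of $s_t$, the odds against it are at least $x/2$. Lemma~\ref{lem:escape}, with $y=x/2$, gives
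\[
r_t/8\geq\omega z_t,\qquad\omega=\tfrac1{64}e^{-\kappa^2\mu/256}.
\]
Whether or not $z_t\geq x$, inequality~\eqref{eq:z} now implies $(z_{t+1}-x)_+\leq(1-\omega)(z_t-x)_++2\eta$. Hence
\begin{equation}\label{eq:final}
z_{T-1}\leq x+e^{-\omega(T-3)}u_2+2\eta/\omega.
\end{equation}

By~\eqref{eq:scale} and $\Phi(1)=1$,
\[
\eta\leq\eta/\omega\leq320\,e^{-\kappa^2M/256}\leq CM^{-\rho}\leq C\,\Phi(1/M)\leq C\,\Phi(1/R).
\]
Every node in block $2$ sees block $1$. So Lemma~\ref{lem:one}, \eqref{eq:vote}, and~\eqref{eq:scale} give
\[
u_2\leq C\,\Phi(1/\sqrt M)+\eta\leq C(\log T)^{\rho/2}\,\Phi(1/R).
\]
Also $\omega(T-3)\geq\sqrt T/256$. Thus every term on the right of~\eqref{eq:final} is at most $C\,\Phi(1/R)$. Node $k$ could copy $s_{T-1}$, so $\PP_e^k\leq u_{T-1}\leq2z_{T-1}$.
\end{IEEEproof}

\begin{rem}
This section does not use the condition $m_{k+1}\leq m_k+1$. Taking $T=4$ and $M$ large shows that $\PP_e^k\to0$ whenever $M_k\to\infty$. This agrees with the criterion of~\cite{Zhao} for separately garbled records.
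\end{rem}

\section{Convergence Rates}

The two bounds match whenever the effective memory size does not change abruptly.

\begin{Theorem}\label{thm:main}
Let $B\geq2$ and $M_k>0$. Suppose that $M_j\leq BM_k$ for all $j\leq k$, and that $M_j\geq M_k/B$ for all $j\leq k$ with $N_j\geq N_k/2$. Then
\[
c\,\Phi(1/R_k)\leq\PP_e^k\leq C\,\Phi(1/R_k),\qquad R_k=\sqrt{M_k\min\Big\{M_k,\ \log\frac{2N_k}{M_k}\Big\}},
\]
where $c$ and $C$ depend only on the priors, the signal laws, $\epsilon$, and $B$.
\end{Theorem}
\begin{IEEEproof}
For the lower bound, take $M$ and $T$ as in Theorem~\ref{thm:lower}. If $M_k<1$, then $R(M,T)\leq M\leq B+2$, so $\PP_e^k$ is bounded below by a constant. Otherwise $M\leq(B+2)M_k$ and $T\leq(2N_k/M_k)^2$. Then $R(M,T)\leq(B+2)R_k$, and we apply~\eqref{eq:scale}.

For the upper bound, if $M_k<8B$, then $\Phi(1/R_k)\geq\Phi(1/(8B))$ and there is nothing to prove. Otherwise let $M=M_k/(8B)$ and $T=\lfloor N_k/(4M)\rfloor$. Then $T\geq\max\{4,2N_k/M_k\}$ and $2MT\leq N_k/2$. Theorem~\ref{thm:upper} applies, and $R(M,T)\geq R_k/(8B)$. Use~\eqref{eq:scale} again.
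\end{IEEEproof}

\subsection{Bounded Memory}

For a fixed channel and $m_k=\min\{m,k-1\}$, the hypotheses of Theorem~\ref{thm:main} hold with $B=2$. This proves~\eqref{eq:intro}. Substituting $\Phi(u)=\Theta(u^{1/\alpha})$ gives the following.

\begin{Cor}\label{cor:bounded}
Fix a flipping probability $q\in(0,1/2)$ and signals with tails of order $\alpha$. Uniformly in $k>m\geq1$,
\[
\PP_e^k=\begin{cases}\Theta\big((m\log(2k/m))^{-1/(2\alpha)}\big)&\text{if }\log(2k/m)\leq m,\\[2pt]\Theta\big(m^{-1/\alpha}\big)&\text{if }\log(2k/m)\geq m.\end{cases}
\]
\end{Cor}

\begin{rem}
Corollary~\ref{cor:bounded} gives the tradeoff between memory and network size for a target error $\delta$, with constants that also depend on $q$. If $m\leq c\delta^{-\alpha}$, no number of nodes suffices. If $C\delta^{-\alpha}\leq m\leq c\delta^{-2\alpha}$, the number required is
\[
m\exp\big(\Theta(\delta^{-2\alpha}/m)\big).
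\]
With perfect links, by contrast, memory one already gives a polynomial rate for polynomial tails~\cite{LADO}.
\end{rem}

\subsection{Unbounded Memory}

\begin{Cor}\label{cor:growing}
Consider flipping probabilities $q_k\in[\epsilon/2,1/2]$ and signals with tails of order $\alpha$.
\begin{itemize}
\item[(i)] If $q_k$ is bounded away from $1/2$, and $m_k\to\infty$ is non-decreasing with $m_{2k}=O(m_k)$, then
\[
\PP_e^k=\Theta\Big(\big[m_k\min\{m_k,\log(2k/m_k)\}\big]^{-1/(2\alpha)}\Big).
\]
\item[(ii)] If $m_k=\Theta(k^\sigma)$ and $1-2q_k=\Theta(k^{-\xi})$, where $0\leq2\xi<\sigma<1$, then
\[
\PP_e^k=\Theta\big((k^{\sigma-2\xi}\log k)^{-1/(2\alpha)}\big).
\]
For $2\xi<\sigma=1$, the same holds without the logarithm.
\end{itemize}
\end{Cor}
\begin{IEEEproof}
In (i), $M_k=\Theta(m_k)$ and $N_k=\Theta(k)$. In (ii), $M_k=\Theta(k^{\sigma-2\xi})$ and $N_k=\Theta(k^{1-2\xi})$. In both cases $N_j\geq N_k/2$ implies $j=\Omega(k)$. So Theorem~\ref{thm:main} applies, with a fixed $B$, for all large $k$.
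\end{IEEEproof}

\begin{rem}[Gaussian signals]
Let the signals be Gaussian with unit variance and means that differ by $d$. Then $F(x)$ is the standard normal tail at $d^{-1}\log(1/x)-d/2$. Log-concavity of that tail gives~\eqref{eq:tail}, and $\Phi(u)=\Theta(\exp(-d\sqrt{2\log(1/u)}))$ as $u\to0$. For a fixed flipping probability, the error floor with memory $m$ is therefore $\Theta(e^{-d\sqrt{2\log m}})$. Memory $m_k=\Theta(k^\sigma)$ gives $\PP_e^k=\Theta(e^{-d\sqrt{\sigma\log k}})$.
\end{rem}

\section{Concluding Remarks}

We have found the order of the error probability of myopic nodes that hear a window of noisy broadcasts. The channels and the memory sizes enter only through the two numbers $M_k$ and $N_k$, and the signals enter through one quantile of the private likelihood ratio. After the first window has been filled, further nodes help only logarithmically, and after exponentially many nodes they no longer change the order of the error.

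Several questions remain. Our bounds do not identify the leading constants. The lower bound concerns the myopic strategy and needs nested windows, so other strategies and other topologies may behave differently. We have assumed that no channel output is nearly conclusive, which excludes pure erasure and unquantized Gaussian noise. Finally, with more than two hypotheses, noise can hide changes in the mix of decisions~\cite{Zhao}, so an analogue of Lemma~\ref{lem:escape} would require a further condition on the channel.

\appendices

\section{Proof of Lemma~\ref{lem:good}}

Under each of the three laws, the broadcast of a low node $j$ has conditional law $p_{j,a''}$ given $\mathcal F_j$, for some $a''\in[0,\varphi]$. At such a node, the increment of $\log Z$ or of $\log\bar Z$ has the form $\log(p_{j,a}/p_{j,a'})(Y_j)$ with $a,a'\in[0,\varphi]$. At a high node the increments vanish.

By Lemma~\ref{lem:channel}(a) and (b), an increment is at most $2\varphi/\epsilon$ in absolute value and has conditional second moment at most $8\varphi^2w_j/\epsilon^2$. Its conditional mean is
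\[
\mathrm{KL}(p_{j,a''}\|p_{j,a'})-\mathrm{KL}(p_{j,a''}\|p_{j,a}),
\]
which is at most $4\varphi^2w_j/\epsilon$ in absolute value by Lemma~\ref{lem:channel}(c).

The round has weight at most $M$. Moreover, $M\varphi^2=c_0^2/\mu$ and $\varphi\leq c_0/\mu$, where $\mu\geq\log2$. For small $c_0$, the absolute conditional means therefore sum to at most $1/6$. Apply~\eqref{eq:freedman} with $t=1/6$ to both centered processes and both signs. For $c_0\leq1$, the conditional probability of $G^c$ is at most
\[
4\exp\Big(-\frac{c}{M\varphi^2+\varphi}\Big)\leq4\exp\Big(-\frac{c\mu}{2c_0}\Big),
\]
where $c$ depends only on $\epsilon$. It suffices to take $c_0\leq c/(2K)$.

\section{Proof of Lemma~\ref{lem:one}}

Let $e(i)$ be the error probability of the best decision based on the first $i$ broadcasts of the block. It is non-increasing in $i$. Suppose that $e(i)>x$, and that nodes $i+1,\ldots,i'$ have weight at least $C_1/f(x/4)^2$.

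The values of the first $i$ broadcasts for which the odds against the best decision are below $x/2$ contribute at most $x/2\leq e(i)/2$ to $e(i)$. For each other value, apply Lemma~\ref{lem:escape} to nodes $i+1,\ldots,i'$, with that value as the event $A$ and with $y=x/2$. If the decision is wrong, an alarm against it has conditional probability at least $\frac14e^{-1}$. Reversing the decision after such an alarm and using~\eqref{eq:alarm}, we obtain
\[
e(i')\leq e(i)-\frac78\cdot\frac{e^{-1}}4\cdot\frac{e(i)}2\leq\tau e(i),\qquad\tau=\frac{24}{25}.
\]

Consequently, reducing the error from at most $\tau^{r-1}$ to at most $\tau^r$ takes nodes of total weight at most $C_1/f(\tau^r/4)^2+1\leq2C_1/f(\tau^r/4)^2$. By~\eqref{eq:tail}, $f(\tau^r/4)$ is at least halved whenever $r$ increases by $\lceil\log\lambda/\log\tau\rceil$. The total weight needed to reach $\tau^r$ is thus at most $C_2/f(\tau^r/4)^2$, for a constant $C_2\geq1$.

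This is at most $I$ whenever $\tau^r>512\,\Phi(2\sqrt{C_2/I})$. Taking the largest such $r\geq0$ gives
\[
e(n)\leq512\,\tau^{-1}\,\Phi\big(2\sqrt{C_2/I}\big),
\]
and this bound is trivial if there is no such $r$. The lemma follows from~\eqref{eq:scale}.

\end{document}
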